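# The Shot Complexity of Few-Shot Adaptation via Multitask Finetuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary tasks are meant to reduce the number of labels that a pretrained model needs on a new task. We determine the size of this reduction in the latent class model of Xu et al. (2024). We allow $K$ arbitrary classes on an input space of any size, and assume no model class, separation or diversity. With unlimited contrastive pretraining, $\Theta(K/\epsilon^2)$ target labels are necessary and sufficient to come within $\epsilon$ of the Bayes error. Adding auxiliary tasks with $m$ labeled samples each changes this number, for every fixed $m\ge2$, to
$$\Theta\big(K^{1/\lfloor m/2\rfloor}/\epsilon^2\big).$$
Thus three samples per task give no worst-case gain, four give a square root, and six give a cube root. Identifying the classes would require $2K-1$ samples per task. Up to logarithms, the optimal dependence on $K$ is attained with polynomially many auxiliary tasks and, on finite input spaces, in polynomial time. The guarantees extend to unseen classes through a higher-order coverage score.

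## 1 Introduction

A common way to adapt a foundation model has three stages. The model is pretrained without labels, finetuned on many small auxiliary tasks, and then given a few labeled samples, or shots, from a target task. Xu et al. (2024) placed all three stages in one latent class model. Under diversity and consistency assumptions, they showed that the middle stage improves an upper bound on the target loss.

This leaves the motivating question open. A better upper bound does not show that pretraining alone is insufficient. The loss they bound is also that of the best linear head, so the number of shots does not appear in it. We ask how many shots are needed with and without auxiliary tasks, when the learner may use its data in any way.

A task with $2t$ samples reveals moments of order $2t$ of the unknown classes. These moments usually do not identify the classes, but they do determine every polynomial of degree $t$ that vanishes on them. We show that the distributions satisfying these equations are as easy to learn as distributions on $O(tK^{1/t})$ symbols. Error-correcting codes show that the exponent $1/t$ cannot be improved.

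We make three contributions. *Statistically*, we find the minimax target error with and without multitask finetuning, up to constants for each fixed $m$. *Algorithmically*, we attain the same exponent of $K$ by linear programming, using polynomially many tasks. *For the design of adaptation methods*, we show that no fixed representation followed by a nearest centroid classifier or a similar linear probe attains this gain.

### 1.1 Related Work

The latent class model is due to Arora et al. (2019). Analyses of multitask representation learning pay for the complexity of a prescribed class of heads on the target task (Tripuraneni et al., 2020; Du et al., 2021). Aliakbarpour et al. (2024) study how few samples per task suffice to learn such a representation. Here no heads are prescribed, and the size of the auxiliary tasks determines the complexity of the target problem.

Identifying a mixture of $K$ arbitrary distributions requires groups of $2K-1$ samples (Rabani et al., 2014; Vandermeulen and Scott, 2019). Smaller groups suffice under linear independence conditions (Vandermeulen and Saitenmacher, 2022). Using pairs to reduce the dimension to $K$ is standard in this literature. Kong et al. (2020) cluster separated Gaussian regression tasks using training tasks whose size is a small power of $K$. Our results concern the regime in which the classes cannot be recovered.

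The closest technical work is Diakonikolas and Kane (2020). They observed that $2t$ moments confine $K$ hidden vectors to a variety of dimension $O(tK^{1/t})$, and we use this idea. They construct Euclidean covers of size $(2tK/\epsilon)^{O(t^2K^{1/t})}$, and their algorithms enumerate the cover. Our Lemma B.4 is a variant of their covering theorem. We add a Hellinger bound without logarithms, a matching lower bound, and a polynomial-time learner that avoids the exponentially large cover.

## 2 Background: Pretraining, Finetuning and Adaptation

**Classes and Tasks.** The input space $\mathcal X$ is finite or countable. Each class $y\in\mathcal C$ has an arbitrary distribution $D_y$ on $\mathcal X$, viewed as a vector in $\ell_1(\mathcal X)$. A task is a pair $(D_+,D_-)$. A sample from it has a uniform label $Y\in\{\pm1\}$ and an input $x\sim D_Y$. An *environment* is a distribution $\eta$ over classes that is not a point mass. In a *$K$-class environment*, $\mathcal C$ is the support of $\eta$ and $2\le|\mathcal C|\le K$.

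**Pretraining.** Contrastive data consist of two inputs from one class $y\sim\eta$, together with negatives from independent classes. Unlimited pretraining therefore reveals exactly
$$G=\mathbb E_{y\sim\eta}[D_y\otimes D_y].$$

**Multitask Finetuning.** Let $\zeta$ be $\eta^2$ conditioned on the two classes being distinct. Its marginal $\bar\eta$ has the same null sets as $\eta$. The learner receives $M$ independent tasks from $\zeta$, with $m$ samples each. Labels are local to a task, so class identities are not revealed.

**Adaptation.** The learner receives $k$ samples from a target task and outputs a classifier. Its *excess error* $\mathrm{Exc}$ is its misclassification probability minus the Bayes error. For any functions $f_\pm$, the plug-in classifier satisfies
$$\mathrm{Exc}\big(\operatorname{sign}(f_+-f_-)\big)\le\tfrac12\big(\|f_+-D_+\|_1+\|f_--D_-\|_1\big).\tag{1}$$

The positive constants $c,C$ are absolute, and $c_t,C_t$ depend only on $t$. The Hellinger distance is given by $h^2(P,Q)=\frac12\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$.

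## 3 Theoretical Analysis: Shots Saved by Multitask Finetuning

**Minimax Errors.** Let $\mathcal R_{\rm pre}(K,k)$ be the minimax expected excess error of learners that know $G$. Let $\mathcal R(K,m,k)$ be the same quantity for learners that also know the law of an auxiliary task's $m$ samples, which corresponds to $M=\infty$. The worst case is over input spaces, $K$-class environments, and targets formed from two classes of $\mathcal C$.

**Key Results.**

> **Theorem 3.1 (Pretraining Only).** For all $K\ge2$ and $k\ge1$,
> $$c\min\{1,\sqrt{K/k}\}\le\mathcal R_{\rm pre}(K,k)\le C\min\{1,\sqrt{K/k}\}.$$

> **Theorem 3.2 (Pretraining and Multitask Finetuning).** For all $K\ge2$, $m\ge2$ and $k\ge1$, with $t=\lfloor m/2\rfloor$,
> $$c\min\Big\{1,\sqrt{K^{1/t}/k}\Big\}\le\mathcal R(K,m,k)\le C\min\Big\{1,\sqrt{tK^{1/t}/k}\Big\}.$$
> If $m\ge2\lceil\log K\rceil$, the rate is $\min\{1,\sqrt{(\log K)/k}\}$. This is optimal even when the environment is known.

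Both displayed lower bounds hold with uniform $\eta$ and a random target from $\zeta$. They show that the total number $Mm$ of auxiliary labels does not determine the few-shot error. No number of tasks of size three can replace tasks of size four.

**Unseen Classes.** The upper bounds need only the following condition.

**Assumption 1.** The vectors $D_y^{\otimes t}$, $y\in\mathcal C$, span a space of dimension at most $K$, where $K\ge2$.

This is automatic when $|\mathcal C|\le K$, and it passes to smaller $t$ by marginalization. It also allows infinitely many classes. For example, classes on a polynomial curve of degree $q$ satisfy it with $K=tq+1$. If $\eta$ has no atoms, the target classes almost surely never occur in finetuning.

**Definition 1 (Closure).** Regard $G_{2t}=\mathbb E_{y\sim\bar\eta}D_y^{\otimes2t}$ as a matrix indexed by $\mathcal X^t\times\mathcal X^t$, and let $W_t$ be the span of its rows. The *closure* $V_t$ is the set of distributions $D$ with $D^{\otimes t}\in W_t$.

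The task law determines $V_t$ when $m\ge2t$. Indeed, $G_{2t}$ is the law of the first $2t$ inputs given that their labels are all $+1$.

> **Theorem 3.3 (Arbitrary Targets).** Under Assumption 1, $V_t$ contains almost every class. There is a learner that knows only $V_t$ and satisfies, for every target $(D_+,D_-)$,
> $$\mathbb E\,\mathrm{Exc}\le C\Big(h(D_+,V_t)+h(D_-,V_t)+\sqrt{tK^{1/t}/k}\Big).$$

### 3.1 Case Study: Classes from a Code

The lower bounds use $\mathcal X=[n]\times\{\pm1\}$ and the classes
$$D_w(i,b)=\frac{1+\rho\,b\,w_i}{2n},\qquad w\in\{\pm1\}^n,\quad0<\rho\le1.\tag{2}$$
There is a code $Z\subseteq\{\pm1\}^n$ with at most $2n^t$ words in which every $2t+1$ coordinates are independent and uniform. Draw a secret $s\in\{\pm1\}^n$, and use the classes $D_{sz}$, $z\in Z$, with products taken coordinatewise.

Pretraining and tasks of size $2t+1$ reveal nothing about $s$. The learner must therefore learn $n\asymp K^{1/t}$ bits from the target samples. The obstruction persists without label noise. For $\rho=1$, the target $(D_s,D_{-s})$ has Bayes error zero, yet every learner has average error at least $\frac12-\sqrt{k/(2n)}$.

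### 3.2 Finetuning with Finitely Many Tasks

A *pretrained model* consists of features $\phi:\mathcal X\to[-1,1]^d$ and unit vectors $e_1,\dots,e_d\in\ell_1(\mathcal X)$, with $d\le K$. The centroid of $D$ is $\mu(D)=\mathbb E_D\phi$, and its *reconstruction error* is $\|D-\sum_i\mu_i(D)e_i\|_1$. Exact pretraining gives a model with zero reconstruction error on almost every class. Approximate pretraining gives small error (Lemma B.2).

Put
$$\theta(D)=\mu(D)/\sqrt d,\qquad v(D)=(1,\theta(D))^{\otimes t},\qquad A=\mathbb E_{y\sim\bar\eta}\,v(D_y)v(D_y)^\top.$$
Since $v(D)$ is linear in $D^{\otimes t}$, Assumption 1 gives $\operatorname{rank}A\le K$.

**Definition 2 (Coverage).** $\operatorname{cov}_t(D)=\max\{\gamma\ge0:\gamma\,v(D)v(D)^\top\preceq A\}$.

This is the Christoffel function of the class centroids (see Lasserre and Pauwels, 2019). For $t=1$, its reciprocal is one plus a squared Mahalanobis distance. It is thus a higher-order analogue of the coverage heuristic of Xu et al. (2024).

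A class of $\bar\eta$-mass $p$ has coverage at least $p$. Moreover, $\mathbb E_{\bar\eta}[1/\operatorname{cov}_t]=\operatorname{tr}(A^+A)\le K$. Hence all but a $\beta$ fraction of classes have coverage at least $\beta/K$, whether or not they were seen.

> **Theorem 3.4 (Finitely Many Tasks).** Let Assumption 1 hold, $m\ge2t$ and $0<\epsilon\le1/2$. Suppose both target classes have coverage at least $\gamma>0$ and reconstruction error at most $\epsilon_0$.
>
> **(a)** There is a learner with $\mathbb E\,\mathrm{Exc}\le3\epsilon_0+\epsilon$ whenever
> $$M\ge\gamma^{-2}(CK/\epsilon)^{4t}\log(1/\epsilon),\qquad k\ge CtK^{1/t}\epsilon^{-2}\log(K/\epsilon).$$
>
> **(b)** If $\mathcal X$ is finite and $\epsilon_0=0$, Algorithm 1 has $\mathbb E\,\mathrm{Exc}\le\epsilon$ whenever
> $$M\ge C_t\gamma^{-2}(K/\epsilon)^{17t},\qquad k\ge C_tK^{1/t}\epsilon^{-2t-10}\log^3(K/\epsilon).$$
> For fixed $t$, it uses one pass over the tasks, one eigendecomposition, and linear programs whose number and size are polynomial in $|\mathcal X|$, $K$ and $1/\epsilon$.

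**Algorithm 1 (Moment Finetuning and Adaptation).** Let $\alpha=c_t\epsilon^2$ and $\pi=\frac1d\sum_i|e_i|$.

1. For each auxiliary task, form $a=\bigotimes_{l\le t}(1,\phi(x_l)/\sqrt d)$. Form $a'$ in the same way from $x_{t+1},\dots,x_{2t}$.
2. Average $4^t\,\mathbf 1[\text{the first }2t\text{ labels are }+1]\,aa'^\top$ over the tasks and symmetrize, obtaining $\hat A$. Let $\hat W$ be the span of its top $K$ eigenvectors, or the whole space if that is smaller.
3. For each target class, start from $w=\pi$ and repeat the following $T=\lceil\alpha^{-2}\log K\rceil$ times. Set $\nu=(1-\alpha)w+\alpha\pi$, obtain $f$ from Lemma B.7 using fresh shots, and update $w\propto we^{\alpha f}$.
4. Estimate each class by the average of its iterates $\nu$, and return the plug-in classifier.

The exponent $4t$ of $1/\epsilon$ in part (a) cannot be lowered, even at a polynomial cost in $K$. This follows from the next result, with $\epsilon$ polynomially small in $K$.

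> **Theorem 3.5 (Tasks Needed).** Let $t=\lfloor m/2\rfloor\ge2$ and $\epsilon\le1/16$. Suppose a learner that knows $G$ has $\mathbb E\,\mathrm{Exc}<\epsilon$ on a random target from $\zeta$, in every uniform $K$-class environment. Then
> $$k\epsilon^2+M\epsilon^{4t}\ge c_tK^{1/(t-1)}.$$

Our learners use the auxiliary tasks to change the adaptation rule. Changing only the representation is not enough in the worst case.

> **Proposition 3.6 (Linear Probes).** There is a $K$-class environment with the following property. Fix any Hilbert-space representation $\phi$, which may depend on the environment. Fix any rule that outputs $\operatorname{sign}(\langle w,\phi(x)\rangle+w_0)$ with $w$ in the span of the features of the $k$ target inputs. Then $\mathbb E\,\mathrm{Exc}\ge\frac12-C\sqrt{k/K}$ on some target from $\mathcal C$.

This covers nearest centroid classifiers and $\ell_2$-regularized linear heads.

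## 4 Conclusions

In the latent class model, auxiliary tasks of fixed size $m$ reduce the worst-case number of target labels from order $K$ to order $K^{1/\lfloor m/2\rfloor}$. The gain comes from polynomial equations that the classes satisfy. These equations can be learned from polynomially many tasks and used efficiently, even when the classes themselves cannot be identified.

# Appendix

Appendix A states the limitations. Appendix B proves the minimax upper bounds (B.1), the lower bounds (B.2), the guarantee for finitely many tasks (B.3), and the efficient algorithm (B.4).

## A Limitation

The rates are worst-case, and particular environments can be much easier. For $m$ between a constant and $\log K$, the error bounds in Theorem 3.2 differ by a factor of order $\sqrt t$. Algorithm 1 takes the pretrained model as a table over $\mathcal X$, and its dependence on $\epsilon$ is not optimal. We do not analyze the sample cost of pretraining or the dynamics of gradient-based finetuning.

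## B Deferred Proofs

We use the following published results.

**Macaulay's theorem** (a consequence of Bruns and Herzog, 1993, Theorem 4.2.10). Let $H$ be the Hilbert function of a polynomial ring modulo a homogeneous ideal. If $H(t)\le\binom{a+t}{t}$ for integers $a,t\ge1$, then $H(s)\le\binom{a+s}{s}$ for all $s\ge t$.

**The Le Cam–Birgé theorem** (Birgé, 2006). Let $V$ be a set of distributions and $\Delta\ge1$. Suppose that for every $r>0$, $V$ has a Hellinger $r$-net with at most $e^{\Delta R^2}$ points in every ball of radius $Rr$, for all $R\ge2$. Then some estimator from $k$ samples satisfies $\mathbb E\,h^2(D,\hat D)\le C(h^2(D,V)+\Delta/k)$ for every $D$.

**Hypercontractivity** (O'Donnell, 2014). A polynomial $P$ of degree at most $t$ in independent uniform signs or standard Gaussians satisfies $\|P\|_q\le q^{t/2}\|P\|_2$ for $q\ge2$.

**Sudakov's inequality.** If $u_1,\dots,u_N$ are $\frac12$-separated in Euclidean norm and $g$ is standard Gaussian, then $\mathbb E\max_i\langle g,u_i\rangle\ge c_0\sqrt{\log N}$ for an absolute $c_0>0$.

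### B.1 Minimax Upper Bounds

**Lemma B.1.** Let $V$ be a set of distributions whose $t$-th tensor powers span a space of dimension at most $K$, and let $a=\lceil tK^{1/t}\rceil$. Let $Q$ be any distribution, $r>0$ and $R\ge2$. If $D_1,\dots,D_N\in V$ satisfy $h(D_i,Q)\le Rr$ and $h(D_i,D_j)\ge r$ for $i\ne j$, then $\log N\le5aR^2$.

*Proof.* Assume $N\ge2$, so that $r\le1$.

*Step 1: the dimension of higher powers.* Let $H(s)=\dim\operatorname{span}\{D^{\otimes s}:D\in V\}$. The set $V$ lies in a finite-dimensional space, and $H(s)$ is the dimension of the degree-$s$ forms restricted to $V$. Thus $H$ is the Hilbert function associated with the ideal generated by the forms vanishing on $V$. Since $\binom{a+t}{t}\ge(a/t)^t\ge K$, Macaulay's theorem gives
$$H(s)\le\binom{a+s}{a}\le\big(e(1+s/a)\big)^a\qquad(s\ge t).\tag{3}$$

*Step 2: high powers are nearly disjoint.* Put $n=\lceil r^{-2}\log(8N)\rceil$, so that $nr^2\le6\log N$. Let $E_i\subseteq\mathcal X^n$ be the set on which $D_i^{\otimes n}$ strictly exceeds every other $D_j^{\otimes n}$. These sets are disjoint, and
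$$D_i^{\otimes n}(E_i^c)\le\sum_{j\ne i}\sum_{\mathbf x}\sqrt{D_i^{\otimes n}(\mathbf x)D_j^{\otimes n}(\mathbf x)}\le N(1-r^2)^n\le\tfrac18.$$

*Step 3: high powers have low-degree approximations.* Let $z\in\mathbb C$ with $|z|=2$, let $p,q\ge0$, and put $w=z(p-q)$. We claim that
$$|q+w|-q-\operatorname{Re}w\le18(\sqrt p-\sqrt q)^2.$$
If $p\le4q$ and $q>0$, the left side is at most $|w|^2/(2q)$, which gives the claim. If $p>4q$, it is at most $2|w|\le12(\sqrt p-\sqrt q)^2$. The case $p=q=0$ is trivial. Summing over $\mathcal X$ gives
$$\|Q+z(D_i-Q)\|_1\le1+36R^2r^2.$$

Expand $(Q+z(D_i-Q))^{\otimes n}=\sum_jz^jF_{ij}$. Cauchy's formula on $|z|=2$ gives
$$\|F_{ij}\|_1\le2^{-j}e^{36nR^2r^2}\le2^{-j}N^{216R^2}.$$
Let $s=\max\{t,\lceil320R^2\log N\rceil\}$ and $T_i=\sum_{j\le s}F_{ij}$. Evaluating the expansion at $z=1$ shows that $\|D_i^{\otimes n}-T_i\|_1\le1/8$.

*Step 4: comparing ranks.* The matrix $(T_i(E_j))_{i,j}$ has diagonal entries at least $3/4$. In each row, the absolute values of the other entries sum to at most $1/4$. It is therefore invertible, and the $T_i$ are linearly independent.

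On the other hand, $F_{ij}$ is linear in $(D_i-Q)^{\otimes j}$. For $j\le s$, this tensor is linear in $D_i^{\otimes s}$, because $D_i$ has total mass one. So one linear map sends every $D_i^{\otimes s}$ to $T_i$, and $N\le H(s)$.

Put $L=(\log N)/a$. By (3) and $t\le a$,
$$L\le1+\log(2+321R^2L)\le1+\log(321R^2)+\log(1+L).$$
Since $\log(1+L)\le L/2+1/5$, we obtain $L\le14+4\log R\le5R^2$. ∎

*Proof of Theorem 3.3.* Let $W^0$ be the span in Assumption 1. Then $W_t\subseteq W^0$. Every linear functional on $W^0$ is given by a bounded function $f$ on $\mathcal X^t$. If it annihilates $W_t$, then
$$\mathbb E_{\bar\eta}\langle f,D_y^{\otimes t}\rangle^2=\langle f\otimes f,G_{2t}\rangle=0.$$
Applying this to a basis of the annihilator shows that $D_y\in V_t$ almost surely.

A maximal $r$-separated subset of $V_t$ is an $r$-net. By Lemma B.1, the Le Cam–Birgé theorem applies with $\Delta=5\lceil tK^{1/t}\rceil$. Apply it to the $k_\pm$ target samples of each label, using any estimate if $k_\pm=0$. The result follows from (1), the inequality $\|P-Q\|_1\le2\sqrt2\,h(P,Q)$, and $\mathbb E[1/(k_\pm+1)]\le2/k$. ∎

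This proves the displayed upper bound in Theorem 3.2. Using order $\lceil\log K\rceil$ in place of $t$ gives its logarithmic upper bound. For Theorem 3.1, take $t=1$ and use $G$ in place of $G_2$.

### B.2 Lower Bounds

**The code.** We use dual BCH codes, as in Alon et al. (1986). Given $j\ge1$, let $n$ be the largest power of two with $2n^j\le K$. Then $n\ge K^{1/j}/4$. If $n=1$, take $Z=\{\pm1\}$. Otherwise index the coordinates by $\xi\in\mathbb F_n$, and let $Z$ be the group of words
$$z_\xi=(-1)^{\beta_0+\operatorname{Tr}\left(\sum_{i=1}^j\beta_i\xi^{2i-1}\right)},\qquad\beta_0\in\mathbb F_2,\quad\beta_1,\dots,\beta_j\in\mathbb F_n.$$
It has at most $K$ words and contains $\pm\mathbf 1$.

The product $\prod_{\xi\in S}z_\xi$ has mean zero unless $|S|$ is even and $\sum_{\xi\in S}\xi^{2i-1}=0$ for all $1\le i\le j$. By squaring, these conditions imply $\sum_{\xi\in S}\xi^i=0$ for $0\le i\le2j$. A Vandermonde determinant rules this out when $1\le|S|\le2j+1$. Hence a uniform word is $(2j+1)$-wise independent.

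Draw $s$ uniformly from $\{\pm1\}^n$, and let $\eta$ be uniform on the classes (2) indexed by $sZ$. The matrix $G$ does not depend on $s$.

**The auxiliary tasks.** The labels $Y_l$ and indices $i_l$ in a task are uniform and independent of $s$. Given them, the bits $b_l$ have density
$$L_s=\mathbb E\prod_{l=1}^m\big(1+\rho\,b_lw^{Y_l}_{i_l}\big)=\sum_{J\subseteq[m]}\rho^{|J|}c_J(s)\prod_{l\in J}b_l$$
relative to the uniform law. Here $(w^+,w^-)$ is a uniform distinct pair from $sZ$. There are monomials $\chi,\chi'$ of total degree $|J|$ such that
$$c_J(s)=\mathbb E[\chi(w^+)\chi'(w^-)]=\frac{|Z|\,\mathbb E\chi\,\mathbb E\chi'-\mathbb E[\chi\chi']}{|Z|-1},$$
where the expectations on the right are over one uniform word of $sZ$. Thus $|c_J|\le1$, and $c_J$ does not depend on $s$ when $|J|\le2j+1$.

Let $I_{\rm aux}$ be the mutual information between $s$ and everything the learner sees before the target. If $j=t$, the task law does not depend on $s$, so $I_{\rm aux}=0$ even for $M=\infty$.

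If $j=t-1$ and $\rho\le1/2$, then $L_{\mathbf 1}\ge2^{-m}$. Parseval's identity gives $\mathbb E[(L_s-L_{\mathbf 1})^2/L_{\mathbf 1}]\le4^{m+1}\rho^{4t}$. Since KL divergence is at most $\chi^2$ divergence,
$$I_{\rm aux}\le4^{m+1}M\rho^{4t}.\tag{4}$$

**The target.** Fix distinct $z,z'\in Z$, reveal them to the learner, and use the target $(D_{sz},D_{sz'})$. One target sample has $\chi^2$ divergence $\rho^2$ from uniform. Let $I_i$ be the information that all the data carry about $s_i$. The coordinates of $s$ are independent, so $\sum_iI_i\le I_{\rm aux}+k\rho^2$.

If $z_i\ne z_i'$, the Bayes label at $(i,b)$ is $bs_iz_i$, and a wrong prediction there costs $\rho/(2n)$. By Pinsker's inequality, any guess of $s_i$ fails with probability at least $\frac12-\sqrt{I_i/2}$. Let $q$ be the fraction of coordinates on which $z$ and $z'$ differ. By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{Exc}\ge\rho\left(\frac q2-\sqrt{\frac{I_{\rm aux}+k\rho^2}{2n}}\right).\tag{5}$$
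For a target from $\zeta$, the pair $(z,z')$ is a uniform distinct pair independent of $s$, and $\mathbb Eq\ge1/2$.

*Lower bounds in Theorems 3.1 and 3.2.* Take $j=1$ and $j=t$, respectively, and $\rho=\frac18\min\{1,\sqrt{n/k}\}$. Then $I_{\rm aux}=0$, and (5) gives $\mathbb E\,\mathrm{Exc}\ge\rho/8$.

For the logarithmic bound, take $Z=\{\pm1\}^n$ with $n=\lfloor\log_2K\rfloor$. The environment then does not depend on $s$, and the same calculation applies. The noiseless claim in Section 3.1 is (5) with $\rho=q=1$. ∎

*Proof of Theorem 3.5.* Take $j=t-1$ and $\rho=8\epsilon$. By (5), error below $\epsilon$ forces $I_{\rm aux}+k\rho^2>n/32$. Now apply (4). ∎

*Proof of Proposition 3.6.* The argument is in the spirit of Warmuth and Vishwanathan (2005). Let $n=\lfloor K/2\rfloor$ and $\mathcal X=\{\pm1\}^n$. The classes are the uniform distributions on the half-cubes $\{x_i=b\}$. Target $i$ has uniform inputs and label $x_i$, so its Bayes error is zero.

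Run the rule on all $n$ targets with the same $k$ inputs, and condition on these inputs and on its randomness. The resulting classifiers have the form $g_i(x)=\operatorname{sign}\langle w_i,\psi(x)\rangle$ for a common map $\psi:\mathcal X\to\mathbb R^{k+1}$. The vectors $(g_i(x))_{i\le n}$ therefore lie in a set $\mathcal S\subseteq\{\pm1\}^n$ of VC dimension at most $k+1$. The Rademacher bound for VC classes gives
$$\mathbb E_x\max_{\sigma\in\mathcal S}\frac{\langle x,\sigma\rangle}{n}\le C\sqrt{(k+1)/n}.$$
The average error over the targets is $\frac12-\frac1{2n}\mathbb E\sum_ix_ig_i(x)$, which proves the claim. ∎

### B.3 Finitely Many Tasks

**Lemma B.2 (Pretraining).** Let Assumption 1 hold. From any $\hat G$ with $\|\hat G-G\|_1\le\delta_0<1/2$ in the entrywise norm, one can construct a pretrained model such that every class of $\eta$-mass $p>0$ has reconstruction error at most $(K+1)\sqrt{2\delta_0/p}$. If $\delta_0=0$, almost every class has reconstruction error zero.

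*Proof.* Choose $G'$ of rank at most $K$ within $\delta_0$ of $\hat G$. Such a matrix exists, since $G$ is one. Let $U$ be its row space. If $\|f\|_\infty\le1$ and $f$ annihilates $U$, then
$$p\langle f,D_y\rangle^2\le\langle f\otimes f,G-G'\rangle\le2\delta_0.$$
By duality, $D_y$ is within $\sqrt{2\delta_0/p}$ of $U$ in $\ell_1$. If $\delta_0=0$, almost every class lies in $U$, as in the proof of Theorem 3.3.

Auerbach's lemma gives a basis $e_i$ of $U$ consisting of unit vectors whose coordinate functionals have norm one. Extend these functionals to functions $\phi_i:\mathcal X\to[-1,1]$. The map $D\mapsto\sum_i\langle\phi_i,D\rangle e_i$ is a projection onto $U$ of norm at most $K$, which gives the bound. ∎

**Lemma B.3 (Finetuning).** If $M\ge C\,64^t\gamma^{-2}\delta^{-4}\log(1/\epsilon)$, then with probability at least $1-\epsilon/4$, every $D$ with $\operatorname{cov}_t(D)\ge\gamma$ satisfies $\operatorname{dist}(v(D),\hat W)\le\delta$.

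*Proof.* The summands of $\hat A$ are independent, have mean $A$, and have Frobenius norm at most $8^t$. The variance bound and McDiarmid's inequality give $\|\hat A-A\|_F\le\gamma\delta^2/2$ with the stated probability. Since $\operatorname{rank}A\le K$, Weyl's inequality gives $\lambda_{K+1}(\hat A)\le\gamma\delta^2/2$. Every unit vector $w\perp\hat W$ then satisfies $\gamma\langle w,v(D)\rangle^2\le w^\top Aw\le\gamma\delta^2$. ∎

**Lemma B.4 (Covering).** There is an absolute $c>0$ such that the following holds. If $\dim W\le K$ and $0<\rho\le1$, the set
$$S=\{\theta:\|\theta\|_2\le1,\ \operatorname{dist}((1,\theta)^{\otimes t},W)\le(c\rho)^t\}$$
has a Euclidean $\rho$-cover of size at most $\exp(CtK^{1/t}\log(2/\rho))$.

*Proof.* Let $\|\theta_0\|\le1$ and $\rho\le r\le1$. Let $\theta_1,\dots,\theta_N\in S$ be $r/2$-separated and within $r$ of $\theta_0$. It suffices to show that $\log N\le CtK^{1/t}$, since we can then halve the radius repeatedly.

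Put $u_i=(\theta_i-\theta_0)/r$. The linear map $(\lambda,\theta)\mapsto(\theta-\lambda\theta_0)/r$ has norm at most $\sqrt2/r$. Let $W'$ be the image of $W$ under its $t$-th tensor power. Orthogonal projection onto $W'$ gives
$$u_i^{\otimes t}=w_i+r_i,\qquad w_i\in W',\quad\|w_i\|\le1,\quad\|r_i\|\le(\sqrt2c)^t.$$

Let $g$ be standard Gaussian and let $\mathbf H$ be its Hermite tensor of order $t$. It satisfies
$$\langle\mathbf H,u^{\otimes t}\rangle=\|u\|^t\mathrm{He}_t(\langle g,u\rangle/\|u\|),\qquad\mathbb E\langle\mathbf H,w\rangle^2\le t!\,\|w\|^2.$$
The polynomial $\mathrm{He}_t$ is monic, with all roots in $[-2\sqrt t,2\sqrt t]$. Hence
$$\langle g,u_i\rangle\le2\sqrt t+|\langle\mathbf H,u_i^{\otimes t}\rangle|^{1/t}.$$

Since $\dim W'\le K$, we have $\mathbb E\max_i|\langle\mathbf H,w_i\rangle|\le\sqrt{t!\,K}$. Hypercontractivity with $q=2+(\log N)/t$ gives
$$\mathbb E\max_i|\langle\mathbf H,r_i\rangle|\le N^{1/q}q^{t/2}\sqrt{t!}\,(\sqrt2c)^t\le(\sqrt2ec)^t(2t+\log N)^{t/2}.$$
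By Sudakov's and Jensen's inequalities,
$$c_0\sqrt{\log N}\le2\sqrt t+\sqrt{tK^{1/t}}+\sqrt2ec\sqrt{2t+\log N}.$$
Choosing $c$ with $\sqrt2ec\le c_0/2$ finishes the proof. ∎

*Proof of Theorem 3.4(a).* Apply Lemmas B.3 and B.4 with $\rho=\epsilon/K$ and $\delta=(c\rho)^t$. Each of the $N$ cover points $\theta$ gives a candidate $f=\sqrt d\sum_i\theta_ie_i$. This map is $d$-Lipschitz from $\ell_2$ to $\ell_1$. On the event of Lemma B.3, each target class $D$ is therefore within $\epsilon_0+\epsilon$ of some candidate $f^*$.

We use minimum distance selection (Yatracos, 1985). Let $\tilde D$ be the empirical distribution of that class, and let $\mathcal F$ consist of the signs of differences of candidates. Choose the candidate $\hat f$ minimizing $\max_{g\in\mathcal F}|\langle g,\hat f-\tilde D\rangle|$. Testing with $\operatorname{sign}(\hat f-f^*)$ gives
$$\|\hat f-D\|_1\le3\|f^*-D\|_1+2\max_{g\in\mathcal F}|\langle g,D-\tilde D\rangle|.$$
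Both labels occur at least $k/4$ times, except with probability $2e^{-k/8}$. In that case Hoeffding's inequality bounds the expected maximum by $C\sqrt{\log(2N)/k}=O(\epsilon)$. By (1), $\mathbb E\,\mathrm{Exc}\le3\epsilon_0+O(\epsilon)$. Rescaling $\epsilon$ completes the proof. ∎

### B.4 Efficient Adaptation

We build a linear program, in the style of Sherali and Adams (1990), whose value is large only when the target class differs from the current estimate. A hybrid argument turns this test into a weak learner, as in Vadhan (2017) and Kothari and Livni (2018). The main difficulty is that the density ratio can be as large as $K/\alpha$, a factor that must not enter the sample size.

**Setup.** Fix the parameters
$$\Gamma=8t,\qquad\Lambda=16t\Gamma+1,\qquad n=\lceil C_tK^{1/t}\alpha^{-t-3}\log^2(K/\alpha)\rceil,\qquad\varrho=(\alpha/2)^t/32,$$
with $C_t$ sufficiently large. Condition on the event of Lemma B.3 with $\delta=\varrho(\alpha/K^2)^t$. The assumed number of tasks suffices for this.

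Let $D$ be a target class. Since $\epsilon_0=0$, we have $D\le K\pi$. Discard the points where $\pi=0$. Fix a distribution $\nu\ge\alpha\pi$, and put
$$u=D/\nu,\qquad\psi(x)=\big(0,\sqrt d\,e_1(x),\dots,\sqrt d\,e_d(x)\big)/\nu(x).$$
Then $u(x)=\langle(1,\theta(D)),\psi(x)\rangle$ and $\|\psi(x)\|\le K^2/\alpha$.

For $\mathbf x\in\mathcal X^t$, let $b(\mathbf x)\in\mathbb R^K$ be the projection of $\bigotimes_l\psi(x_l)$ onto $\hat W$, written in an orthonormal basis and padded with zeros if necessary. The learner can compute $b$. The coordinates $\mathbf c$ of the projection of $v(D)$ lie in $[-2^t,2^t]^K$ and satisfy
$$\Big|\prod_lu(x_l)-\langle\mathbf c,b(\mathbf x)\rangle\Big|\le\varrho\qquad\text{for all }\mathbf x.\tag{6}$$

**The linear program.** Take lists $S_l^+,S_l^-$ of $n$ points each, for $l\in[t]$. Introduce formal variables $p(x)$ and $o(x)$, which stand for a bounded part of $u(x)$ and its overflow. Define
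$$s_l=\frac1n\sum_{x\in S_l^+}p(x)-\frac1n\sum_{x\in S_l^-}p(x),\qquad r_l=\frac1n\sum_{x\in S_l^-}o(x).$$
For $\tau\ge0$, let $\mathcal G_l$ consist of the affine functions
$$1,\qquad p(x),\quad\Lambda-p(x),\quad o(x)\quad(x\in\mathcal X),\qquad s_l-\Gamma r_l-\tau.$$
The program $\mathrm{LP}(\tau)$ asks for $\mathbf c\in[-2^t,2^t]^K$ and a $t$-linear form $\tilde E$ on affine functions of $(p,o)$ such that:

1. $\tilde E[1,\dots,1]=1$;
2. $\tilde E[g_1,\dots,g_t]\ge0$ whenever $g_l\in\mathcal G_l$ for all $l$;
3. $\big|\tilde E[p(x_1)+o(x_1),\dots,p(x_t)+o(x_t)]-\langle\mathbf c,b(\mathbf x)\rangle\big|\le\varrho$ for all $\mathbf x\in\mathcal X^t$.

It has $O_t(|\mathcal X|^t+K)$ variables and constraints. By multilinearity, condition 2 extends to nonnegative combinations of $\mathcal G_l$. We may therefore apply the corresponding inequalities one argument at a time.

Let $\mathrm{Val}$ be the largest $\tau\in\{0,\Lambda/n,\dots,\Lambda\}$ for which the program is feasible, or zero if there is none. Replacing $x$ by $x'$ in $S_l^+$ and lowering $\tau$ by $\Lambda/n$ adds $(p(x')+\Lambda-p(x))/n$ to the last function of $\mathcal G_l$. It adds a positive constant in the other arguments, so feasibility is preserved. Hence
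$$\text{changing one point of one list }S_l^+\text{ changes }\mathrm{Val}\text{ by at most }\Lambda/n.\tag{7}$$

Below, all points are independent and the lists $S_l^-$ are drawn from $\nu$.

**Lemma B.5 (Completeness).** If the lists $S_l^+$ are drawn from $D$, then $\mathbb E\,\mathrm{Val}\ge\|D-\nu\|_1^2/16-\alpha$.

*Proof.* Set $p=\min(u,\Lambda)$ and $o=u-p$. Let $\tilde E$ be the product of the values of its arguments. Conditions 1 and 3 hold by (6). Put
$$B=\mathbb E s_l=\mathbb E_\nu[(u-1)(p-1)].$$
Pointwise, $(u-1)(p-1)$ is at least $(1-u)_+^2$ and at least $(\Lambda-1)o$. Thus $B\ge\|D-\nu\|_1^2/4$ and $\mathbb E r_l\le B/(\Lambda-1)$.

The claim is trivial if $B<\alpha$. Otherwise, Markov's inequality gives $\Pr[\Gamma r_l>B/4]\le1/(4t)$, and Chebyshev's inequality gives $\Pr[s_l<3B/4]\le1/(4t)$. So $\mathrm{LP}(B/2)$ is feasible with probability at least $1/2$. It follows that $\mathbb E\,\mathrm{Val}\ge B/4-\Lambda/n$, which suffices. ∎

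**Lemma B.6 (Soundness).** If the lists $S_l^+$ are drawn from $\nu$, then $\mathbb E\,\mathrm{Val}\le3\Lambda\alpha$.

*Proof.* We show that $\mathrm{LP}(\alpha)$ is infeasible with probability at least $1-2\alpha$.

For each $l$, draw $x_{l,1},\dots,x_{l,2n}$ from $\nu$ and condition on these points. Give each consecutive pair opposite signs $\sigma_{l,i}$, independently and uniformly. Let the signs determine $S_l^\pm$.

A *tuple* is an element $I\in[2n]^J$ for some $J\subseteq[t]$, and it is *full* if $J=[t]$. Write $\sigma_I=\prod_{l\in J}\sigma_{l,I_l}$. For full $I$, write $b_I$ for the value of $b$ at the corresponding points. Put
$$\kappa=\frac14\Big(\frac{\alpha}{2\Lambda}\Big)^t,\qquad\kappa_1=2^{-t}\kappa,\qquad q=t\log\frac{2nK}{\alpha},\qquad\lambda=\frac{\kappa^2}{e^2(2q)^t}.$$

*Step 1: pruning.* Let $\mathcal H$ be a set of full tuples. The *density* of $I\in[2n]^J$ is the fraction of its full extensions that lie in $\mathcal H$. Call $I$ *bad* if its density exceeds $\kappa_1^{t+1-|J|}$. Call it *alive* if none of its restrictions, including itself and the empty tuple, is bad. Restrictions of alive tuples are alive, and members of $\mathcal H$ are not alive. We claim that
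$$\text{all but a }\kappa\text{ fraction of the full extensions of an alive tuple are alive.}\tag{8}$$

To see this, extend an alive $I\in[2n]^J$ uniformly at random and restrict the result to some $J'\not\subseteq J$. The expected density of this restriction equals the density of $I|_{J\cap J'}$, which is at most $\kappa_1^{t+2-|J'|}$. By Markov's inequality, the restriction is bad with probability at most $\kappa_1$. A union bound over $J'$ proves (8).

We choose $\mathcal H$ by outlier removal, in the spirit of Blum et al. (1998). Start with $\mathcal H=\emptyset$ and maintain
$$\Sigma=\mathrm{Id}+\sum_{I\text{ full, alive}}b_Ib_I^\top.$$
While some alive full tuple has $b_I^\top\Sigma^{-1}b_I>\lambda$, add it to $\mathcal H$ and recompute the alive set. This set only shrinks, so each step lowers $\log\det\Sigma$ by at least $\lambda$.

Initially $\log\det\Sigma\le5Kq$, because $\|b_I\|\le(K^2/\alpha)^t$. It is always nonnegative. By the choice of $n$, the process ends with
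$$|\mathcal H|\le5Kq/\lambda\le\kappa_1^{t+1}(2n)^t.$$
So the empty tuple remains alive. The construction does not depend on the signs.

*Step 2: a dual certificate.* Let $z=\sum_{I\text{ full, alive}}\sigma_Ib_I$. For full $I$, define
$$Y_I=\begin{cases}\sigma_I-b_I^\top\Sigma^{-1}z&\text{if }I\text{ is alive},\\0&\text{otherwise.}\end{cases}$$
Then $\sum_IY_Ib_I=\Sigma^{-1}z$.

Each monomial in the independent signs appears in at most $2^t$ terms of $z$, so $\mathbb E\,zz^\top\preceq2^t\Sigma$. For alive $I$, the polynomial $b_I^\top\Sigma^{-1}z$ thus has degree $t$ and second moment at most $2^t\lambda$. By hypercontractivity, its absolute value exceeds $\kappa$ with probability at most $e^{-q}$. Also, $\mathbb E\|\Sigma^{-1}z\|^2\le2^tK$. Hence, with probability at least $1-2\alpha$,
$$|Y_I-\sigma_I|\le\kappa\ \text{ for all alive full }I,\qquad\Big\|\sum_IY_Ib_I\Big\|\le\sqrt{2^tK/\alpha}.\tag{9}$$

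Assume (9), and suppose that $(\mathbf c,\tilde E)$ solves $\mathrm{LP}(\alpha)$. Define
$$\Psi=n^{-t}\sum_{I\text{ full}}Y_I\,\tilde E\big[(p+o)(x_{1,I_1}),\dots,(p+o)(x_{t,I_t})\big].$$
Condition 3, (9) and the choice of $n$ give
$$\Psi\le n^{-t}\,2^t\sqrt K\sqrt{2^tK/\alpha}+2^{t+1}\varrho\le\alpha^t/8.\tag{10}$$

*Step 3: positivity.* For $I\in[2n]^J$, put $\omega(I)=n^{-|J|}\tilde E[g_1,\dots,g_t]$, where $g_l=o(x_{l,I_l})$ for $l\in J$ and $g_l=s_l$ otherwise. In argument $l$ we may use the inequalities
$$s_l\ge\alpha,\qquad s_l\ge\Gamma r_l\ge0,\qquad0\le p(x)\le(\Lambda/\alpha)s_l.$$
In particular, $\omega(I)\ge0$ and $\omega(\emptyset)\ge\alpha^t$.

Expand $\Psi$ by choosing $p$ or $o$ in each argument. Group the terms by the tuple $I$ of indices at which $o$ was chosen. If $I$ is not alive, neither are its extensions, so its group is zero.

If $I\in[2n]^J$ is alive, replacing each $Y_{I'}$ in its group by $\sigma_{I'}$ gives exactly $\sigma_I\omega(I)$. We bound the error of this replacement. The group has $(2n)^{t-|J|}$ terms, and each value of $\tilde E$ in it lies between $0$ and $(\Lambda/\alpha)^tn^{|J|}\omega(I)$. By (8) and (9), the average of $|Y_{I'}-\sigma_{I'}|$ over the group is at most $2\kappa$. The error is therefore at most $2\kappa(2\Lambda/\alpha)^t\omega(I)=\omega(I)/2$.

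Let $\mathcal P$ be the set of alive tuples whose entries all have sign $+1$, including the empty tuple. We have shown that
$$\Psi\ge\frac12\sum_{I\in\mathcal P}\omega(I)-\frac32\sum_{I\text{ alive},\ I\notin\mathcal P}\omega(I).$$

Deleting the negative entries of an alive tuple leaves some $I^+\in\mathcal P$. Fix $I^+$ and the nonempty set $N$ of deleted arguments. Summing $\omega$ over all choices of negative entries places $r_l$ in each argument $l\in N$. This sum is at most $\Gamma^{-|N|}\omega(I^+)$. Since
$$\sum_{N\ne\emptyset}\Gamma^{-|N|}\le(1+1/\Gamma)^t-1\le1/6,$$
we obtain $\Psi\ge\frac14\sum_{I\in\mathcal P}\omega(I)\ge\alpha^t/4$. This contradicts (10). ∎

**Lemma B.7 (Weak Learner).** From $tn$ samples of $D$, one can compute a random function $f:\mathcal X\to[-1,1]$ with
$$\mathbb E\langle f,D-\nu\rangle\ge\frac1{t\Lambda}\Big(\frac{\|D-\nu\|_1^2}{16}-4\Lambda\alpha\Big).$$

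*Proof.* Order the $tn$ positions in the lists $S_l^+$, and choose one position $j$ uniformly. Fill the earlier positions with samples from $D$. Fill the later positions and all lists $S_l^-$ with samples from $\nu$.

Let $\mathrm{Val}(x)$ be the value obtained with $x$ in position $j$. Fix any $x_0$ and set
$$f(x)=\frac n\Lambda\big(\mathrm{Val}(x)-\mathrm{Val}(x_0)\big).$$
By (7), $|f|\le1$. Averaging over $j$ gives a telescoping sum. So $t\Lambda\,\mathbb E\langle f,D-\nu\rangle$ equals the expectation in Lemma B.5 minus the expectation in Lemma B.6. ∎

*Proof of Theorem 3.4(b).* Each class needs $tnT=O_t(K^{1/t}\epsilon^{-2t-10}\log^3(K/\epsilon))$ samples. With the stated $k$, they are available except with probability $\epsilon/4$. Condition on this event and on that of Lemma B.3.

Let $w_j,\nu_j,f_j$ be the iterates for a class $D$. We have $\mathrm{KL}(D\|w_1)\le\log K$, and Hoeffding's lemma gives
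$$\mathrm{KL}(D\|w_{j+1})\le\mathrm{KL}(D\|w_j)-\alpha\langle f_j,D-w_j\rangle+\alpha^2/2.$$
Summing over $j$ and using $\|w_j-\nu_j\|_1\le2\alpha$ yields $\frac1T\sum_j\langle f_j,D-\nu_j\rangle\le4\alpha$.

Each round uses fresh samples, so Lemma B.7 applies conditionally on the earlier rounds. Therefore
$$\frac1T\sum_j\mathbb E\|D-\nu_j\|_1^2\le64(t+1)\Lambda\alpha\le\epsilon^2/4,$$
provided the constant in $\alpha=c_t\epsilon^2$ is small enough. By convexity, the average iterate has expected $\ell_1$ error at most $\epsilon/2$. Applying (1) and adding the two failure probabilities gives $\mathbb E\,\mathrm{Exc}\le\epsilon$.

The algorithm solves at most $2T|\mathcal X|(n+1)$ linear programs, each with $O_t(|\mathcal X|^t+K)$ variables and constraints. ∎
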